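# Query-Limited Minimax Correction for Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Huang determined the largest worst-case risk reduction $V(\beta)$ obtainable by correcting a weak teacher under a Laplacian validity budget $\beta$. Their optimal correction uses the teacher's value at every input. We solve the minimax problem in which each corrected label may use only $q$ teacher queries, chosen adaptively and combined arbitrarily. With $\alpha=1-1/q$ and query-noise variance $\nu$, the minimax gain $V_q(\beta)$ satisfies

$$\alpha V(\beta/\alpha)-\nu/q\;\le\;V_q(\beta)\;\le\;\alpha V(\beta)-\nu/q$$

for every spectral profile of the teacher, with no dependence on dimension or spectral gap. Under a condition that holds for every finite-dimensional profile, we characterize $V_q$ exactly: nonadaptive linear averages over branching random walks are minimax among all query rules. For sufficiently rich spectra we obtain the sharp expansion $V_q=V-\kappa^2/q+o(1/q)$, where $\kappa$ is an explicit average of square roots of trajectory inconsistencies. A budget change of order $1/q$ is unavoidable, since no fixed number of queries guarantees a positive fraction of $V(\beta)$ itself. The full-information value is recovered as $q\to\infty$.

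## 1 Introduction

In weak-to-strong (W2S) generalization, a strong student learns from labels produced by a weaker model [5]. He and Huang [9] showed that these labels can be improved before training when the target is known to vary little along a reversible Markov kernel, such as a random augmentation. Their main result [9, Theorem 2] concerns a finite-dimensional teacher $t$, a Laplacian $\Lambda$, and targets with $\|\Lambda^{1/2}f\|\le\beta$. It identifies a resolvent $\theta(\Lambda+\theta I)^{-1}t$ as the minimax correction and computes its gain.

That gain cannot be exceeded, but attaining it presupposes access to the whole vector $t$. In practice the teacher is evaluated on a few views of each input. Sampling those views adds variance, part of which comes from legitimate variation of the target, and this variance can be much larger than the gain. The full-information theorem therefore determines neither what is achievable with finitely many views nor which views should be used.

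We extend the theorem to every query budget in three steps. First, we reduce arbitrary query rules to linear averages over branching walks. The reduction uses a finite Markov chain on which every small set of inputs is statistically close to a subset of a tree. It applies even when the rule knows the chain and may query any input.

Second, we compare the resulting value with the full-information value. A plain average over walks of geometric length gives the lower bound in the abstract. A maximum inequality for quadratic forms on trees gives the upper bound, with the same factor $1-1/q$ and the same noise term. The two bounds differ only by a small change of budget, whose order we show to be necessary.

Third, we determine the leading constant in the loss due to finitely many queries. The constant is expressed through the trajectory inconsistencies of [9, Theorem 1], which thus also govern the cost of the minimax correction.

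The main contributions are the exact minimax characterization (Theorem 1), the nonasymptotic two-sided bound (Theorem 2), and the sharp constant (Theorem 3). We also show how to tune the geometric rule from unlabeled data. The paper is theoretical and reports no experiments.

## 2 Related work

**Label-free correction.** The closest work is [9]. Its finite-query theorem controls selection among given corrections, but does not charge for evaluating a correction. Its stochastic-teacher result optimizes spectral smoothers applied to a full noisy vector. The resolvent in [9] is the metric projection onto the validity class. That projections improve predictions is classical for proper scoring rules [15], and Mohri, Schneider and Wu [11] prove improvement and maximin properties for Bregman projections onto convex coherence sets. These optimality results place no limit on the number of queries per prediction.

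**Test-time symmetrization.** Tahmasebi and Weber [18] determine how many group elements are needed to approximate a full group average uniformly over models. They assume exact symmetry, and name approximate symmetries generated by a kernel as a direction for further work. We treat that setting for reversible kernels and measure improvement against the unknown target.

**Random-walk estimators.** Estimating a resolvent by geometrically stopped walks is standard [8], and random spanning forests give related estimators for graph Tikhonov smoothing [13]. Local query bounds are known for linear systems [1] and graph diffusions [4, 20]. Those works approximate a prescribed quantity, whereas our rules may output anything that reduces risk. Tree-indexed Markov chains are studied in [3], and Roch and Rohe [16] analyze optimal linear weights on a given sampling tree.

**Sources of the techniques.** Proving linear minimaxity with a Gaussian prior concentrated on an ellipsoid goes back to Pinsker [14]. The ineffectiveness of adaptation under Gaussian priors is familiar from information-based complexity [19]. Our hard chains use the homology covers and wall metrics of Arzhantseva, Guentner and Špakula [2]. The allocation in Theorem 3 is Neyman's [12]; the new assertion is its optimality among all query rules.

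## 3 Setup and assumptions

A *chain* is a probability space $(\mathcal X,P)$ with a $P$-reversible Markov kernel. Let $T$ be its operator on $L^2(P)$, and put

$$\Lambda=I-T,\qquad \mathcal E(f)=\langle f,\Lambda f\rangle,\qquad \mathcal F_\beta=\{f\in L^2(P):\mathcal E(f)\le\beta^2\}.$$

Throughout, $q\ge2$ and $\alpha=1-1/q$.

**Assumption 1 (Target validity).** The target lies in $\mathcal F_\beta$ for a known $\beta\ge0$.

**Assumption 2 (Query access).** A query at $x$ returns $t(x)+\zeta$, where $t\in L^2(P)$ and the noises are independent $N(0,\nu)$ variables. The case $\nu=0$ is a deterministic teacher. Gaussianity is used only in the impossibility results.

A *profile* is a finite measure $\mu$ on $[0,1]$. Write

$$r_k=\int y^k\,d\mu(y),\qquad C_k=r_0-r_{2k},$$

with $0^0=1$. A teacher has profile $\mu$ if $\langle t,T^kt\rangle=r_k$ for all $k$, in which case $C_k$ is its trajectory inconsistency. Under the assumption $T\succeq0$ of [9], every teacher has a profile. Conversely, every nonzero profile occurs. Draw $y\sim\mu/r_0$ and a uniform sign, let a transition keep $y$ and flip the sign with probability $(1-y)/2$, and let $t$ be $\sqrt{r_0}$ times the sign.

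We call $\mu$ *regular* if $\int_{[0,1)}(1-y)^{-1}d\mu<\infty$. This is the usual finite-asymptotic-variance condition [10]. It holds for every finitely supported profile.

The full-information value is

$$V(\mu,\beta)=\min\Big\{\int(1-\varphi)^2d\mu:\ \int(1-y)\varphi^2d\mu\le\beta^2\Big\}.\tag{1}$$

For $0<\beta^2<r_0-r_1$, pointwise minimization of the Lagrangian gives the minimizer

$$\varphi_\beta(y)=\frac1{1+s(1-y)},\qquad\text{where } s=s(\beta)>0\text{ solves }\int(1-y)\varphi_\beta^2\,d\mu=\beta^2.\tag{2}$$

These are the filter and value of [9, Theorem 2], with $\theta=1/s$. In the boundary cases, take $\varphi_\beta=1$ for $\beta^2\ge r_0-r_1$, and otherwise $\varphi_0=\mathbf 1_{\{1\}}$. The value is continuous in $\beta$.

**Definition 1 (Query-limited minimax gain).** An $(n,q)$-*rule* knows the chain, $\mu$, $\beta$ and $\nu$. It makes at most $n$ calibration queries, receives $X\sim P$, makes at most $q$ further queries, and outputs a number $\hat h$. Queries may be randomized, adaptive, and located anywhere. The worst-case gain is

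$$\Psi(\hat h;t,\beta)=\inf_{f\in\mathcal F_\beta}\big\{\|t-f\|^2-\mathbb E(\hat h-f(X))^2\big\}.$$

Let $\mathcal T_n$ be the set of teachers with $|\langle t,T^kt\rangle-r_k|\le1/n$ for $0\le k\le n$. Define

$$V_q(\mu,\beta)=\lim_{n\to\infty}\ \inf_{\text{chains}}\ \sup_{(n,q)\text{-rules}}\ \inf_{t\in\mathcal T_n}\Psi(\hat h;t,\beta),\tag{3}$$

where $\inf\emptyset=\infty$. Define $V_q^+\ge V_q$ in the same way using only chains with $T\succeq0$.

The expression in (3) is nondecreasing in $n$. The rule thus has arbitrarily accurate knowledge of the teacher's aggregate statistics, but must pay for the teacher values relevant to the current input. Markov transitions are free. Like $V$, the value depends on the teacher only through its profile. It is a worst case over chains, and particular small chains can be easier.

## 4 Theory: from query rules to sharp correction bounds

We first characterize (3), then bound it explicitly, and finally treat large query budgets and calibration. All proofs appear in the appendices.

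### 4.1 The minimax problem with finitely many queries

A *design* consists of a finite tree with root $o$ and unit-length edges, marked vertices $v_1,\dots,v_q$ (repetitions allowed), and weights $w\in\mathbb R^q$. To execute it, place $X$ at the root and generate each child from its parent by an independent transition. Query the marked vertices and output $\sum_iw_iY_i$, where $Y_i$ are the responses. With tree distance $d$ and depths $k_i=d(o,v_i)$, set

$$a(y)=\sum_iw_iy^{k_i},\qquad Q_y=\sum_{i,j}w_iw_jy^{d(v_i,v_j)},\qquad Q=\int Q_y\,d\mu+\nu|w|^2.$$

A *tree rule* is a finitely supported random design for which $\bar a=\mathbb Ea$ satisfies $\bar a(1)=1$. By reversibility, its gain against $f$ is $r_0-\mathbb EQ-2\langle(I-\bar a(T))t,f\rangle$. Since $1-y$ divides $1-\bar a(y)$, Cauchy–Schwarz and its equality case show that the worst-case gain is

$$J=r_0-\mathbb EQ-2\beta\Big(\int\frac{(1-\bar a(y))^2}{1-y}\,d\mu\Big)^{1/2}.\tag{4}$$

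Let $S_q$ be the supremum of $J$ over tree rules. The integrand is a polynomial, so on every chain the worst-case gain is the same continuous function of finitely many numbers $\langle t,T^kt\rangle$. Hence

$$S_q\le V_q\le V_q^+.\tag{5}$$

To analyze $V_q^+$ we also use *half-step designs*. Their edges have length $1/2$, and their marked vertices have integer depth. Subdivision turns every design into a half-step design. Let $S_q^+\ge S_q$ be the corresponding supremum of (4).

**Proposition 1 (Certificates against all query rules).** *Let $z\in\mathbb R$ and $\varphi\in L^1(\mu)$, with $\int(1-y)\varphi^2d\mu\le\beta^2$. If every design satisfies*

$$r_0-Q-2\int(1-a)\varphi\,d\mu-2z(1-a(1))\le U,\tag{6}$$

*then $V_q\le U$. If every half-step design satisfies (6), then $V_q^+\le U$. Finite chains witness both bounds.*

**Theorem 1 (Exact query-limited minimax gain).** *For every regular profile and all $\beta,\nu\ge0$,*

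$$V_q(\mu,\beta)=S_q,\qquad\text{and}\qquad S_q\le V_q^+(\mu,\beta)\le S_q^+.$$

Appendices A and B prove these statements. In the worst case over reversible chains, nothing is gained from adaptive queries, nonlinear aggregation, or knowledge of the kernel beyond the ability to sample it.

### 4.2 A two-sided bound for every profile

For $s\ge0$, let $N$ be geometric on $\{0,1,\dots\}$ with mean $s$, so that

$$p_k=\Pr(N=k)=\frac{s^k}{(1+s)^{k+1}},\qquad \mathbb Ey^N=\frac1{1+s(1-y)}.$$

The *geometric rule* $\hat h_s$ queries $X$ and the endpoints of $q-1$ independent walks from $X$ whose lengths have this law. It outputs the unweighted mean of the $q$ responses.

**Theorem 2 (Minimax correction with $q$ queries).** *For every profile and all $\beta,\nu\ge0$,*

$$\alpha V(\mu,\beta/\alpha)-\frac\nu q\ \le\ V_q(\mu,\beta)\ \le\ V_q^+(\mu,\beta)\ \le\ \alpha V(\mu,\beta)-\frac\nu q.\tag{7}$$

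*If $0<\beta^2/\alpha^2<r_0-r_1$, the geometric rule with $s=s(\beta/\alpha)$ guarantees the left-hand side on every chain, for every teacher with profile $\mu$.*

Appendix C contains the proof. The bounds coincide when $\beta=0$, and both tend to $V(\mu,\beta)$ as $q\to\infty$. The rule is tuned to a slightly larger budget than the true one, which shortens the walks enough to pay for their sampling variance. For example, a deterministic teacher queried at the input and eight views yields at least $8/9$ of the full-information gain at budget $9\beta/8$.

The change of budget cannot be removed. For $\nu=0$ and $\tau\ge1$, let $\rho_q(\tau)$ be the infimum of $V_q(\mu,\beta)/V(\mu,\tau\beta)$ over all pairs $(\mu,\beta)$ with positive denominator.

**Proposition 2 (Necessary budget slack).** *With $\omega=\min\{1,q(1-1/\tau)\}$,*

$$\alpha\,\omega(2-\omega)\le\rho_q(\tau)\le\min\{\alpha,\ 8q(\tau^2-1)\}.$$

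*The same bounds hold with $V_q^+$ in place of $V_q$. In particular, $\rho_q(1)=0$, and $\rho_q(\tau)=\alpha$ for $\tau\ge1/\alpha$.*

See Appendix D for the proof. For $0<\varepsilon\le1/2$ and $0<\gamma\le1$, it follows that guaranteeing $(1-\varepsilon)V(\mu,(1+\gamma)\beta)$ for all profiles and budgets takes $\Theta(1/\varepsilon+1/\gamma)$ queries per label. When $\gamma\ge\varepsilon/(1-\varepsilon)$, the exact number is $\lceil1/\varepsilon\rceil$.

### 4.3 The sharp asymptotic cost

**Theorem 3 (Sharp constant).** *Suppose $0<\beta^2<r_0-r_1$. Let $N$ be geometric with mean $s(\beta)$, and put*

$$\sigma_k=\sqrt{C_k+\nu},\qquad \kappa=\mathbb E\sigma_N.$$

*Then $\limsup_{q\to\infty}q(V-V_q)\le\kappa^2$. If $\mu$ is regular and $\sum_{y\in\operatorname{supp}\mu}(1-y)=\infty$, then*

$$V_q(\mu,\beta)=V(\mu,\beta)-\frac{\kappa^2}q+o(1/q),\tag{8}$$

*and the same expansion holds for $V_q^+$.*

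Appendix E proves the theorem. The support condition holds whenever the support has an accumulation point below $1$. The rule attaining (8) uses independent walks, with the number of walks of length $k$ asymptotically proportional to $p_k\sigma_k$. Branching, negative weights and deliberate bias cannot improve its constant.

### 4.4 Finite-sample selection of the walk length

The geometric rule has a single parameter, which can be selected without knowing the profile. For a stationary walk $(X_k)$ and an independent geometric $N$ of mean $s$, let $H(s)=\frac12\mathbb E(t(X_0)-t(X_N))^2$.

**Proposition 3 (Label-free calibration).** *Let $t$ take values in $[0,1]$ and have profile $\mu$. Suppose $\nu=0$, $\beta>0$ and $\varepsilon,\delta\in(0,1)$. Let*

$$\mathcal S=\{\alpha^j/\beta^2:j=0,1,\dots\}\cap[\alpha\varepsilon,\infty),\qquad M=2+q\log_+\frac1{\varepsilon\beta^2}.$$

*For each $s\in\mathcal S$, estimate $H(s)$ by a sample mean $\hat H(s)$ over $\lceil\log(2M/\delta)/(8\varepsilon^2)\rceil$ independent walks. Set $\mathcal L(s)=\alpha^2\hat H(s)-s\beta^2-\varepsilon$ and $\mathcal L(0)=0$, and let $\hat s$ maximize $\mathcal L$ on $\mathcal S\cup\{0\}$. With probability at least $1-\delta$, the selected rule satisfies*

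$$\Psi(\hat h_{\hat s};t,\beta)\ge\mathcal L(\hat s)\ge\max\{0,\ \alpha^3V(\mu,\beta/\alpha)-2\varepsilon\}.$$

The proof is in Appendix F. The score certifies the labels actually produced, including their sampling variance.

## 5 Conclusion

The minimax theory of Laplacian correction extends to every finite query budget. Linear averages over branching walks attain the exact value for regular profiles. A plain geometric average attains the upper bound in (7) up to a budget change of necessary order, and trajectory inconsistencies determine the sharp asymptotic cost for rich spectra.

The converses use unbounded teachers and the full validity class, including its unrestricted nullspace component, so boundedness assumptions could allow larger gains. We also leave open whether $V_q^+=V_q$ at every finite $q$, and what the optimal trade-off is when transitions have a cost.

## A Proof for Proposition 1

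We construct a finite chain and a Gaussian prior on teacher–target pairs under which no rule gains much more than $U$. Take $\ell=1$ for the assertion about $V_q$, and $\ell=2$ for the assertion about $V_q^+$. With $b_k=z+\int y^k\varphi\,d\mu$, hypothesis (6) reads

$$2\sum_iw_ib_{k_i}-Q\le U-r_0+2b_0.\tag{9}$$

**Parameters.** Fix $n$ and $0<\eta<1/(8n)$. Let $\tilde\nu=\nu$ if $\nu>0$, and $\tilde\nu=\eta$ otherwise. Put $B=\sqrt q\,(1+\sup_k|b_k|)/\tilde\nu$, and choose $0<\xi\le\eta$ with $\xi(2\sqrt qB+qB^2)\le\eta$.

By clipping and slightly shrinking $\varphi$, obtain a bounded $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|_{L^1(\mu)}\le\xi/2$. We arrange that $\int(1-y)\tilde\varphi^2d\mu$ is strictly below $\beta^2$ if $\beta>0$, and zero if $\beta=0$. Let $\tilde b_k=z+\int y^k\tilde\varphi\,d\mu$. Both $(r_k)$ and $(\tilde b_k)$ converge, so we may choose an integer $L\ge1$ such that each oscillates by at most $\xi/2$ on $k>L$.

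Finite regular graphs of any degree at least three and arbitrarily large girth exist [6]. Take a connected one, $G$, of degree $\Delta\ge\max\{3,8n^2r_0\}$ and girth $g>\max\{8qL,2n\}$.

**The chain.** The following is the $\mathbb Z/2$-homology cover of [2]; we verify the properties we need. Fix a vertex $v_*$ of $G$. The vertices of $\tilde G$ are the edge sets $x$ of $G$ whose set of odd-degree vertices equals $\{v_*\}\triangle\{v(x)\}$ for some, necessarily unique, vertex $v(x)$. A move toggles an edge incident to $v(x)$. Thus $\tilde G$ is $\Delta$-regular.

A nonbacktracking walk of length below $g$ toggles distinct edges, so $\tilde G$ has girth at least $g$. Graph distance is always at least $|x\triangle x'|$. If $0<|x\triangle x'|<g$, then $x\triangle x'$ is a forest with at most two odd-degree vertices. It is therefore a path from $v(x)$ to $v(x')$, and toggling along it shows that the graph distance equals $|x\triangle x'|$.

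Let $\mathcal X_0$ consist of the vertices $x$ with $|x|$ divisible by $\ell$, under the uniform measure. One transition consists of $\ell$ steps of simple random walk. This chain is reversible, and $T\succeq0$ when $\ell=2$. The metric $D(x,x')=|x\triangle x'|/\ell$ is integer-valued on $\mathcal X_0$.

We claim that any $x_0,\dots,x_q\in\mathcal X_0$ correspond to vertices $v_0=o,v_1,\dots,v_q$ of a tree with edge length $1/\ell$, all at integer depth, such that for each pair

$$d(v_i,v_j)=D(x_i,x_j)\quad\text{or both exceed }L.\tag{10}$$

Link two points when their $D$-distance is at most $L$, and consider the resulting connected clusters. Within a cluster, Hamming distances are at most $2qL<g$, so they equal graph distances. Take geodesics from one member to all the others. Since the girth exceeds $8qL$, their union is a tree whose paths are geodesics. Give its edges length $1/\ell$. Take disjoint copies of these trees, and join $x_0$ to one member of each other cluster by a new path of length $L+1$. This proves (10).

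**The prior.** For $y\in[0,1]$, the kernel $y^{D(x,x')}$ is positive semidefinite, because it is a product over edges of positive semidefinite two-point kernels. Hence there is a centered Gaussian pair $(t,f)$ on $\mathcal X_0$ such that, writing $D=D(x,x')$,

$$\begin{aligned}\operatorname{Cov}(t(x),t(x'))&=r_D+\eta+\eta\mathbf 1\{x=x'\},\\ \operatorname{Cov}(f(x),t(x'))&=\tilde b_D,\\ \operatorname{Cov}(f(x),f(x'))&=z^2/\eta+\int y^D\tilde\varphi^2\,d\mu.\end{aligned}$$

For $k\le n$, we have $D(X_0,X_k)=k$ unless the underlying walk backtracks, which has probability at most $2n/\Delta$. Therefore

$$|\mathbb E\langle t,T^kt\rangle-r_k|\le2\eta+2nr_0/\Delta<1/(2n).$$

Since $D(X_0,X_1)\le1$, also $\mathbb E\mathcal E(f)\le\int(1-y)\tilde\varphi^2d\mu$.

Use $m$ disjoint, equally weighted copies of this chain, with independent Gaussian pairs. By the law of large numbers, the event $\mathcal G=\{t\in\mathcal T_n,\ f\in\mathcal F_\beta\}$ has probability tending to one as $m\to\infty$.

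**Fixed queries.** Consider an input $x_0$ and queries $x_1,\dots,x_q$ in one copy. Discard repeated queries if $\nu=0$; fewer than $q$ queries are handled by zero weights. The response covariance $\Sigma$ satisfies $\Sigma\succeq\tilde\nu I$. Put $c_i=\tilde b_{D(x_0,x_i)}$ and $w=\Sigma^{-1}c$, so that $|w|\le B$.

For the design given by (10) and $w$, we have $|c_i-b_{k_i}|\le\xi$ and $w^\top\Sigma w\ge Q-\xi qB^2$. By (9),

$$c^\top\Sigma^{-1}c=2w^\top c-w^\top\Sigma w\le U-r_0+2b_0+\eta.$$

Let $M_0=\mathbb E\|t-f\|^2=r_0+2\eta-2\tilde b_0+\operatorname{Var}f(x_0)$. The posterior variance of $f(x_0)$ is then at least

$$v=(M_0-U-4\eta)_+.$$

**Arbitrary rules.** Condition on a rule's random seed, its input, and its transcript. Each query location is determined by what precedes it. The likelihood, and hence the Gaussian posterior, is therefore the same as if the realized locations had been fixed.

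With probability at least $1-n/m$, the copy containing $X$ received no calibration query. By independence of the copies, $f(X)$ then has posterior variance at least $v$. Choose a cap $K$, independent of $m$, with $\mathbb E\min(vZ^2,K)\ge v-\eta$ for standard normal $Z$. Shifting a centered Gaussian, or increasing its variance, stochastically increases its absolute value. Consequently,

$$\mathbb E\big[(\hat h-f(X))^2\mathbf 1_{\mathcal G}\big]\ge(1-n/m)(v-\eta)-K\Pr(\mathcal G^c).$$

Uniformly over rules, as $m\to\infty$,

$$\mathbb E\big[\big(\|t-f\|^2-(\hat h-f(X))^2\big)\mathbf 1_{\mathcal G}\big]\le U+5\eta+o(1).$$

For large $m$, every rule thus has gain at most $U+6\eta$ on some pair in $\mathcal G$. Let $\eta\downarrow0$ and then $n\to\infty$. ∎

## B Proof for Theorem 1

By (5) and Proposition 1, it suffices to establish (6) with $U=S_q$ for designs, and with $U=S_q^+$ for half-step designs. The argument is the same in both cases, and $U\le r_0$ is finite.

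For $\psi$ in the closed ball of radius $\beta$ in $L^2(\mu)$, associate with each design the number

$$\Phi(\psi)=r_0-Q-2\int_{[0,1)}\frac{a(1)-a(y)}{\sqrt{1-y}}\,\psi(y)\,d\mu.$$

For a mixture with $\bar a(1)=1$, the minimum of $\mathbb E\Phi(\psi)$ over the ball is $J$.

Fan's theorem [7] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the payoff is convex and lower semicontinuous in the first variable and concave in the second. Here the ball is weakly compact, and the payoff is affine in each variable and weakly continuous in $\psi$. So there is a $\psi$ in the ball for which

$$M(u)=\sup\{\mathbb E\Phi(\psi):\bar a(1)=u\}$$

satisfies $M(1)=U$.

The function $M$ is concave on $\mathbb R$, never equals $-\infty$, and is finite at $1$. It is therefore finite everywhere and has a supergradient $-2z_0$ at $1$. Every design then satisfies $\Phi(\psi)-2z_0(1-a(1))\le U$.

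Set $\varphi=\psi/\sqrt{1-y}$ on $[0,1)$, and $\varphi(1)=0$. Then $\int(1-y)\varphi^2d\mu\le\beta^2$, and regularity with Cauchy–Schwarz gives $\varphi\in L^1(\mu)$. The preceding inequality is (6) with $z=z_0-\int\varphi\,d\mu$. ∎

## C Proof for Theorem 2

**The geometric rule.** Put

$$h=(I+s\Lambda)^{-1}t,\qquad c=t-h=s\Lambda h,\qquad A=\|c\|^2,\qquad W=\langle c,h\rangle=s\mathcal E(h).$$

Given $X$, the teacher value at a walk endpoint has mean $h(X)$. Its conditional variance, averaged over $X$, is $\|t\|^2-\|h\|^2=A+2W$. Thus $\hat h_s$ has conditional mean $t-\alpha c$ and average conditional variance $\alpha(A+2W)/q+\nu/q$. Its gain against $f$ is

$$2\alpha\langle c,t-f\rangle-\alpha(A+2W/q)-\nu/q.\tag{11}$$

Substitute $\langle c,t\rangle=A+W$ and $-2\alpha\langle c,f\rangle=s\mathcal E(f-\alpha h)-s\mathcal E(f)-\alpha^2W$. Dropping the nonnegative term $s\mathcal E(f-\alpha h)$ gives

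$$\Psi(\hat h_s;t,\beta)\ge\alpha A+\alpha^2W-s\beta^2-\nu/q.\tag{12}$$

At $s=s(\beta/\alpha)$, we have $A=V(\mu,\beta/\alpha)$ and $\alpha^2W=s\beta^2$, which gives the claimed guarantee. If $\beta^2/\alpha^2\ge r_0-r_1$, use $s=0$. If $\beta=0$, let $s\to\infty$, so that $A\to V(\mu,0)$.

Capping the walk lengths at $m$ produces a tree rule. As $m\to\infty$, its $\mathbb EQ$ converges by bounded convergence, and

$$\frac{1-\bar a(y)}{1-y}=\alpha\,\mathbb E\sum_{j<N\wedge m}y^j$$

converges uniformly because $\mathbb EN<\infty$. Hence $S_q\ge\Psi(\hat h_s;t,\beta)$, and (5) proves the lower bound.

**A maximum inequality.** Fix a half-step design and $y\in(0,1)$, and write $v^-$ for the parent of $v$. Define a Gaussian process by

$$Z_v=\sqrt y\,Z_{v^-}+\sqrt{1-y}\,\xi_v,\tag{13}$$

where $Z_o$ and the $\xi_v$ are independent standard normals. Its covariance is $y^{d(v,v')}$. The inverse covariance defines an inner product on functions of the vertices, with

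$$\|F\|_y^2=F(o)^2+\sum_{v\ne o}\frac{(F(v)-\sqrt yF(v^-))^2}{1-y}.$$

The functions $e_v=y^{d(v,\cdot)}$ satisfy $\langle e_v,F\rangle_y=F(v)$. In particular, $\hat w=\sum_iw_ie_{v_i}$ has $\|\hat w\|_y^2=Q_y$ and $\hat w(o)=a(y)$. The next lemma is the standard lattice inequality for quadratic forms with nonpositive off-diagonal coefficients.

**Lemma 1.** *For pointwise maxima, $\|\max_iF_i\|_y^2\le\sum_i\|F_i\|_y^2$.*

*Proof.* Replace $F,G$ by $F\vee G,F\wedge G$. This preserves $F(v)^2+G(v)^2$ and, by rearrangement, does not decrease $F(v)F(v')+G(v)G(v')$. Hence $\|F\vee G\|_y^2+\|F\wedge G\|_y^2\le\|F\|_y^2+\|G\|_y^2$. Drop the second term on the left and use induction. ∎

**The converse.** Let $F=\max_ie_{v_i}$. Then $F(v_i)=1$, $F(o)\le1$, and $\|F\|_y^2\le q$. For a number $\phi\in[0,1]$, put $G=\phi e_o+(1-\phi)F/q$. The inequality $2\langle\hat w,G\rangle_y-\|\hat w\|_y^2\le\|G\|_y^2$ yields

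$$2\phi a(y)+\frac{2(1-\phi)a(1)}q-Q_y\le\phi^2+\frac{2\phi(1-\phi)}q+\frac{(1-\phi)^2}q.$$

Equivalently,

$$1-Q_y-2\phi(1-a(y))\le\alpha(1-\phi)^2+\frac{2(1-\phi)}q(1-a(1)).$$

By continuity this also holds at $y=0$ and $y=1$. Set $\phi=\varphi_\beta(y)$ and integrate. Since $|w|^2\ge a(1)^2/q\ge(2a(1)-1)/q$, we obtain (6) with

$$\varphi=\varphi_\beta,\qquad z=\frac1q\Big(\nu+\int(1-\varphi_\beta)\,d\mu\Big),\qquad U=\alpha V(\mu,\beta)-\frac\nu q.$$

Proposition 1 completes the proof. ∎

## D Proof for Proposition 2

We first record two facts that are also used in Appendix E. For a half-step design, write

$$a(y)=\sum_ka_ky^k,\qquad R_y=Q_y-a(y)^2,\qquad R=\int R_y\,d\mu+\nu|w|^2.$$

For any bounded $\varphi$ feasible in (1), Cauchy–Schwarz in (4) gives

$$J\le r_0-\mathbb EQ-2\int(1-\bar a)\varphi\,d\mu=\int(1-\varphi)^2d\mu-\mathbb E\Big[\int(a-\varphi)^2d\mu+R\Big].\tag{14}$$

**Lemma 2.** *For $y\in[0,1]$ and $G_j=\sum_{k\ge j}a_ky^{k-j}$, we have $qR_y\ge(1-y^2)\sum_{j\ge1}G_j^2$. Consequently, $4qR\ge C_1\sum_{j\ge1}a_j^2$.*

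*Proof.* By continuity assume $0<y<1$. In (13), $R_y$ is the variance of $\sum_iw_iZ_{v_i}$ given $Z_o$. Thus

$$R_y=(1-y)\sum_{v\ne o}\Big(\sum_{i:\,v_i\text{ at or below }v}w_iy^{k_i-d(o,v)}\Big)^2.$$

At each depth, at most $q$ inner sums are nonzero. They total $G_j$ at depth $j$, and $\sqrt y\,G_j$ at depth $j-1/2$. Cauchy–Schwarz at each depth proves the first assertion. For the second, $a_j=G_j-yG_{j+1}$ implies $\sum_{j\ge1}a_j^2\le4\sum_{j\ge1}G_j^2$. Multiply by $1-y^2$ and integrate. ∎

**Lower bound.** The case $\beta=0$ follows from Theorem 2. Otherwise take $s=s(\tau\beta)$ and output $(1-\omega)t(X)+\omega\hat h_s$. In the notation of Appendix C, $A=V(\mu,\tau\beta)$, and $\langle c,f\rangle\le s\tau\beta^2=W/\tau$ for $f\in\mathcal F_\beta$. The linear term of (11) is multiplied by $\omega$ and the quadratic term by $\omega^2$. The gain is therefore at least

$$\alpha\omega(2-\omega)A+2\alpha\omega W(1-1/\tau-\omega/q)\ge\alpha\omega(2-\omega)A.$$

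Capping walk lengths as in Appendix C transfers this bound to $V_q$.

**Upper bound.** Taking $\beta=0$ in Theorem 2 gives $\rho_q(\tau)\le\alpha$. For the other bound, take $\beta=1$, a mass $m_0>\tau^2-1$, a point $y\in(0,1)$, and the regular profile

$$\mu=m_0\delta_0+(1-y)^{-1}\delta_y.$$

Since $1-a_0=(1-a(y))+yG_1$, Lemma 2 and Cauchy–Schwarz give

$$(1-a_0)^2\le\Big(1+\frac{qy^2}{1-y^2}\Big)\big((1-a(y))^2+R_y\big)\le\frac q{1-y^2}\big((1-a(y))^2+R_y\big).$$

Apply (14) with $\varphi=\mathbf 1_{\{y\}}$, and then Theorem 1:

$$V_q^+(\mu,1)\le m_0-\min_{a_0}\Big\{m_0a_0^2+\frac{1+y}q(1-a_0)^2\Big\}\le\frac{qm_0^2}{1+y}.$$

Now let $y\uparrow1$. Since $V(\mu,\tau)\le m_0$, its minimizer satisfies $(1-\varphi_\tau(y))^2\le m_0(1-y)\to0$. The constraint then forces $m_0\varphi_\tau(0)^2\le\tau^2-1+o(1)$. Hence

$$\liminf_{y\uparrow1}V(\mu,\tau)\ge\big(\sqrt{m_0}-\sqrt{\tau^2-1}\big)^2.$$

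For $\tau>1$, the choice $m_0=4(\tau^2-1)$ gives a limiting ratio of at most $8q(\tau^2-1)$. For $\tau=1$, the limiting ratio is at most $qm_0/2$, and we let $m_0\downarrow0$. ∎

## E Proof for Theorem 3

The hypothesis implies $C_1\ge r_0-r_1>0$, so $\sigma_k>0$ for $k\ge1$.

**Achievability.** For large $q$, let $m=\lfloor\sqrt q\rfloor$, $p_k'=\Pr(N\wedge m=k)$, and $\kappa'=\sum_kp_k'\sigma_k\le\kappa$. For each $0\le k\le m$, run

$$q_k=1+\lfloor(q-m-1)p_k'\sigma_k/\kappa'\rfloor$$

independent walks of length $k$, and give each response weight $p_k'/q_k$. This uses at most $q$ queries, and

$$R=\sum_k\frac{(p_k'\sigma_k)^2}{q_k}\le\frac{\kappa^2}{q-m-1}.$$

Here $a(y)=\mathbb Ey^{N\wedge m}$, so $|a(y)-\varphi_\beta(y)|\le(1-y)\,\mathbb E(N-m)_+$. This expectation is exponentially small in $m$. By (2),

$$r_0-\int\varphi_\beta^2\,d\mu-2\beta\Big(\int\frac{(1-\varphi_\beta)^2}{1-y}\,d\mu\Big)^{1/2}=(V+2s\beta^2)-2s\beta^2=V.$$

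Therefore (4) gives $J=V-R+o(1/q)$, and

$$S_q\ge V-\kappa^2/q-o(1/q).\tag{15}$$

**A variance bound for arbitrary trees.** The converse must cover shared branches and weights of either sign.

**Lemma 3.** *For every half-step design and every integer $m\ge1$,*

$$qR\ge\Big(\sum_ka_k\sigma_{k\wedge m}\Big)^2.$$

*Proof.* Put $u_k=\sigma_{k\wedge m}/\sigma_k^2$, with $u_0=0$ if $\sigma_0=0$. The sequence $\sigma_k^2$ is nonnegative, nondecreasing and concave. For $k\ge1$, it follows that $u_k$ is nonincreasing and $ku_k$ is nondecreasing. Fix $y\in(0,1)$. Since $(y^{-k}-y^k)/k$ is nondecreasing, so is $u_k(y^{-k}-y^k)$.

In the space of Appendix C, define $F_i=u_{k_i}(e_{v_i}-y^{k_i}e_o)$ and $F=\max_iF_i$. Then $F(o)=0$ and $\|F_i\|_y^2=u_{k_i}^2(1-y^{2k_i})$. We claim that

$$F(v_j)=u_{k_j}(1-y^{2k_j}).$$

The right side is $F_j(v_j)$. If $k_i=0$ or $k_j=0$, then $F_i(v_j)=0$. Otherwise $d(v_i,v_j)\ge|k_i-k_j|$ gives

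$$F_i(v_j)\le\begin{cases}u_{k_i}y^{k_i-k_j}(1-y^{2k_j}),&k_i\ge k_j,\\ y^{k_j}u_{k_i}(y^{-k_i}-y^{k_i}),&k_i\le k_j.\end{cases}$$

The two monotonicity properties bound these expressions by $F_j(v_j)$, which proves the claim.

Pair $F$ with $\hat w-a(y)e_o$, whose squared norm is $R_y$. Lemma 1 gives

$$\Big|\sum_iw_iu_{k_i}(1-y^{2k_i})\Big|\le R_y^{1/2}\Big(\sum_iu_{k_i}^2(1-y^{2k_i})\Big)^{1/2}.$$

This extends to $y\in\{0,1\}$ by continuity. Integrate it, add the inequality $|\nu\sum_iw_iu_{k_i}|\le(\nu|w|^2)^{1/2}(\nu\sum_iu_{k_i}^2)^{1/2}$, and apply Cauchy–Schwarz:

$$\Big|\sum_iw_iu_{k_i}\sigma_{k_i}^2\Big|\le R^{1/2}\Big(\sum_iu_{k_i}^2\sigma_{k_i}^2\Big)^{1/2}\le\sqrt{qR}.$$

Finally, $u_k\sigma_k^2=\sigma_{k\wedge m}$. ∎

**Convergence of the depth weights.** For each $q$, choose a mixture of half-step designs with $\bar a_q(1)=1$ and value $J_q\ge S_q^+-q^{-2}$. By (14) and Jensen's inequality,

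$$V-J_q\ge\int(\bar a_q-\varphi_\beta)^2d\mu+\mathbb ER.\tag{16}$$

The left side is $O(1/q)$ by (15). Thus $\bar a_q\to\varphi_\beta$ in $L^2(\mu)$, and Lemma 2 bounds the coefficients $(\bar a_{q,k})_{k\ge1}$ in $\ell^2$. The constant coefficient is bounded too. Indeed, $\bar a_q-\bar a_{q,0}$ is uniformly bounded on an interval $[0,y_0]$ of positive $\mu$-measure with $y_0<1$, while $\bar a_q$ is bounded in $L^2(\mu)$.

Consider any coefficientwise subsequential limit. It is square summable, so its power series belongs to the Hardy space $H^2$ of the unit disk. The uniform $\ell^2$ bound gives pointwise convergence to this series on $[0,1)$. The series therefore equals $\varphi_\beta$ $\mu$-almost everywhere there, and by continuity on $\operatorname{supp}\mu\cap[0,1)$.

The zeros $z_j$ of a nonzero $H^2$ function satisfy the Blaschke condition $\sum_j(1-|z_j|)<\infty$ [17]. The support hypothesis thus forces the series to equal $\varphi_\beta(y)=\sum_kp_ky^k$ identically. Hence $\bar a_{q,k}\to p_k$ for every $k$.

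**The constant.** Fix $m$. Since $\bar a_q(1)=1$,

$$\sum_k\bar a_{q,k}\sigma_{k\wedge m}=\sigma_m-\sum_{k<m}\bar a_{q,k}(\sigma_m-\sigma_k)\longrightarrow\mathbb E\sigma_{N\wedge m}.$$

Lemma 3, Jensen's inequality and (16) give $\liminf_qq(V-S_q^+)\ge(\mathbb E\sigma_{N\wedge m})^2$. Let $m\to\infty$. Together with (15) and the inequalities $S_q\le V_q\le V_q^+\le S_q^+$ from Theorem 1, this proves (8) for both values. ∎

## F Proof for Proposition 3

In the notation of Appendix C,

$$H(s)=A+W=\int\frac{s(1-y)}{1+s(1-y)}\,d\mu.$$

By (12), the worst-case gain of $\hat h_s$ is at least $\Gamma(s)=\alpha^2H(s)-s\beta^2$. The function $\Gamma$ is concave and vanishes at zero.

Since $\log(1/\alpha)\ge1/q$, we have $|\mathcal S|\le M$. Each observation used to estimate $H(s)$ lies in $[0,1/2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\Gamma(s)-2\varepsilon\le\mathcal L(s)\le\Gamma(s)\qquad\text{for all }s\in\mathcal S\cup\{0\}.$$

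This proves the first claimed inequality, and $\mathcal L(\hat s)\ge\mathcal L(0)=0$.

It remains to consider $V(\mu,\beta/\alpha)>0$. For $s_*=s(\beta/\alpha)$, we have $\Gamma(s_*)=\alpha^2V(\mu,\beta/\alpha)>0$, and so $s_*\le1/\beta^2$. If $s_*<\varepsilon$, then $\Gamma(s_*)\le\Pr(N\ge1)/2<\varepsilon$, and the claim follows from $\mathcal L(\hat s)\ge0$. Otherwise $\mathcal S$ contains a point $s\in[\alpha s_*,s_*]$. Concavity gives

$$\Gamma(s)\ge\alpha\Gamma(s_*)=\alpha^3V(\mu,\beta/\alpha),$$

and therefore $\mathcal L(\hat s)\ge\alpha^3V(\mu,\beta/\alpha)-2\varepsilon$. ∎
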